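\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lin}[1]{\left\langle#1\right\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}

\title{How Many Stepsizes Does the Stochastic Gradient Method Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $\mu$-convex, $(L,\sigma)$-smooth problems, one tuned stepsize brings stochastic gradient descent (SGD) within a logarithm of the optimal rate $\frac{\sigma^2}{\mu T}$. The known schedules that remove this logarithm use $\Omega(\log T)$ different stepsizes. We determine, up to absolute constants, the best rate with $k$ different stepsizes: it is $\frac{\sigma^2}{\mu T}\log^{(k)}T$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Thus $\log^* T$ stepsizes suffice for the optimal rate. This number is also necessary up to an additive constant, even if the stepsizes are adaptive and the trajectory is post-processed arbitrarily. For the function value of the last iterate, the factor lost with $k=1,2,3,4,\dots$ predetermined stepsizes is $(\log T)^2$, $\log T$, $(\log\log T)^2$, $\log\log T,\dots$, so twice as many stepsizes are needed. When $\mu=0$, the last iterate loses $(\log^{(k)}T)^{1/2}$.
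\end{abstract}

\section{Introduction}

Let $f\colon\R^d\to\R$ be convex and continuously differentiable, with minimum value $f^\star$. We study $T\geq2$ steps of stochastic gradient descent (SGD),
\begin{align}
 \xx_{t+1}=\xx_t-\gamma_t\gg_t\,, \label{eq:sgd}
\end{align}
in the framework of \citet{Stich}. The iterates are adapted to a filtration $\{\cF_t\}_{t\geq0}$, and the following hold for parameters $L,\sigma>0$ and $0\leq\mu\leq L$.

\begin{assumption}[Unbiasedness]\label{ass:1}
For every $t\geq0$, $\E[\gg_t\mid\cF_t]=\nabla f(\xx_t)$.
\end{assumption}
\begin{assumption}[$(L,\sigma)$-smoothness]\label{ass:2}
For every $t\geq0$, $\E[\norm{\gg_t}^2\mid\cF_t]\leq 2L(f(\xx_t)-f^\star)+\sigma^2$.
\end{assumption}
\begin{assumption}[$\mu$-convexity]\label{ass:3}
Some minimizer $\xx^\star$ satisfies $\lin{\nabla f(\xx),\xx-\xx^\star}\geq f(\xx)-f^\star+\frac{\mu}{2}\norm{\xx-\xx^\star}^2$ for all $\xx$.
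\end{assumption}

An \emph{instance} consists of such a function, such an oracle, and a starting point with $\norm{\xx_0-\xx^\star}\leq R$, for a given $R>0$. We write $N:=\mu^2R^2T/\sigma^2$.

For $\mu>0$, \citet{Stich} analyzes two choices of stepsizes. A constant stepsize gives a noise term of order $\frac{\sigma^2}{\mu T}$ times a logarithm. A schedule with about $T/2$ different values removes the logarithm. We ask what happens in between: \emph{how many different stepsizes does it take to remove the logarithm, and how much does each one gain?}

A \emph{$k$-schedule} is a deterministic sequence $\gamma_0,\dots,\gamma_{T-1}\in(0,\frac1{2L}]$ with at most $k$ distinct values, in any order. A \emph{$k$-stepsize method} is more general. It knows all parameters, may be randomized, and picks $\gamma_t\in(0,\frac1{2L}]$ after seeing the stochastic gradients and exact function values at $\xx_0,\dots,\xx_t$. At most $k$ distinct stepsizes may occur in any one run. Its output $\hat\xx$ is an arbitrary measurable function of everything it has seen.

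\subsection{Contribution}\label{sec:contribution}

Define the truncated iterated logarithms and the log-star function by
\begin{align*}
 \ell_0(x):=x\,,\qquad \ell_k(x):=\ln\max\{e,\ell_{k-1}(x)\}\,,\qquad \log^*x:=\min\{k\geq1:\ell_k(x)=1\}\,,
\end{align*}
and let
\begin{align*}
 \Lambda_{2j-1}(x):=\ell_j(x)^2\,,\qquad \Lambda_{2j}(x):=\ell_j(x)\,.
\end{align*}
Fix $\mu,L,\sigma,R$ with $L\geq3\mu$. For all large $T$, and simultaneously for all $k\geq1$, we show that the best worst-case expected suboptimality is as follows, up to absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\hline
 & output & error with $k$ stepsizes & stepsizes for the optimal rate\\
\hline
$\mu>0$ & average, or any estimator & $\frac{\sigma^2}{\mu T}\,\ell_k(T)$ & $\log^*T-\cO(1)$\\
$\mu=0$ & last iterate & $\frac{\sigma R}{\sqrt T}\,\sqrt{\ell_k(T)}$ & $\log^*T-\cO(1)$\\
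$\mu>0$ & last iterate & $\frac{\sigma^2}{\mu T}\,\Lambda_k(T)$ & $2\log^*T-\cO(1)$\\
\hline
\end{tabular}
\end{center}
Theorems~\ref{thm:avg}--\ref{thm:last} give the non-asymptotic statements. The upper bounds use explicit non-increasing schedules, which lower the stepsize at most $k-1$ times. The lower bound in the first row holds for all $k$-stepsize methods, already on smooth, strongly convex functions in the plane. The other two hold for all $k$-schedules.

Since $\log^*x\leq4$ for $x\leq10^{10^6}$, three drops of the stepsize give the averaged iterate the optimal rate at any realistic horizon. The case $k=1$ also locates the cause of the logarithm. \citet{Stich} attributes it to the short window of his averaging weights. Our lower bound shows that with a constant stepsize no other weights, and no nonlinear estimator, can remove it.

\subsection{Related Work}

For $\mu>0$, the rate $\cO(1/T)$ is attained by stepsizes of order $1/t$ with suitable averaging \citep{Rakhlin,Lacoste,Stich}. Stagewise constant stepsizes attain it in the epoch method of \citet{Hazan} and the accelerated method of \citet{Aybat}. Both shrink the stepsize geometrically and use $\Theta(\log T)$ stages. Step decay with stages of equal length also uses $\Theta(\log T)$ values and loses a logarithm \citep{Ge,Wang}. For least squares, one stepsize with averaging is enough \citep{Bach}. Our first lower bound shows that this does not extend to general smooth functions.

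With the standard schedules, the last iterate loses a logarithm on non-smooth problems \citep{Shamir,Harvey}. \citet{Jain} remove it with $\Theta(\log T)$ phases. In the convex case it is also removed by linear decay, which has $T$ distinct values \citep{Zamani,Defazio,Liu,Vaidyan}. For the subgradient method, the case $k=1$ of our second row is due to \citet{Zamani}. Under bounded variance, \citet{Grimmer} and \citet{Condat} compute the exact worst case of a schedule for smooth and composite convex problems, and optimize it with no limit on the number of values. Without knowledge of $T$, a logarithmic loss is unavoidable for the last iterate \citep{Kornowski,deFeo}.

We know of no earlier SGD schedule that attains any of the three optimal rates with $o(\log T)$ stepsizes, and of no earlier lower bound in terms of $k$. Trade-offs with iterated logarithms do occur elsewhere, for example for rounds of adaptivity in best-arm identification \citep{Agarwal}.

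Several of our tools are borrowed. Lemma~\ref{lem:envelope} adapts the Moreau envelope potential of \citet{Condat} and \citet{Grimmer} to Assumption~\ref{ass:2}. The sum $Q$ in that lemma appears in closely related forms in their work and in \citet{Liu}. \citet{Beretta} show that a variance bound permits a logarithmic last-iterate loss in dimension one, and Lemma~\ref{lem:jump} is a statement of this kind for every schedule. Exact recursions on quadratics are used for lower bounds by \citet{Nguyen}. Orthogonal noise, and modifying the objective away from the trajectory, are used by \citet{Drori}.

\section{Motivating Examples}\label{sec:examples}

The first example explains the upper bounds. The others are the instances behind the lower bounds, and in them we assume $L\geq3\mu$.

\paragraph{Example 1 (One Stage Takes a Logarithm).}
Measure squared distances to $\xx^\star$ in units of $\frac{\sigma^2}{\mu^2T}$. By~\eqref{eq:stage} below, $T/2$ steps with stepsize $\frac{h}{\mu T}$ reduce an expected squared distance $u$ to at most $e^{-h/2}u+h$. For $h=2\ln u$ this is $1+2\ln u$. So one stage can replace $u$ by its logarithm, whereas a stage of a halving schedule gains a constant factor. Splitting the horizon into $k$ equal stages would cost a factor $k$. We avoid this by making the early stages shorter and their stepsizes larger.

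\paragraph{Example 2 (Orthogonal Noise).}
Let $\mu>0$, $f_0(\xx):=\mu\norm{\xx}^2$ on $\R^2$, and $\xx_0:=\frac R2\ee_1$. Let $\mathbf n(\xx)$ be the rotation of $\xx/\norm{\xx}$ by a right angle, with $\mathbf n(\mathbf 0):=\ee_1$. Consider the oracle
\begin{align}
 \gg_t=\nabla f(\xx_t)+\varepsilon_t\,\sigma\,\mathbf n(\xx_t)\,, \label{eq:oracle}
\end{align}
with independent uniform signs $\varepsilon_t$. Assumptions~\ref{ass:1}--\ref{ass:3} hold whenever $f$ is $\mu$-strongly convex with $3\mu$-Lipschitz gradient, because then $\norm{\nabla f}^2\leq6\mu(f-f^\star)$. For $f=f_0$, put $h_t:=\mu T\gamma_t\leq T/6$ and $u_t:=4\mu^2T\norm{\xx_t}^2/\sigma^2$. Pythagoras' theorem gives
\begin{align}
 u_0=N\,,\qquad u_{t+1}=\Bigl(1-\frac{2h_t}{T}\Bigr)^2u_t+\frac{4h_t^2}{T}\,. \label{eq:u}
\end{align}
This identity holds on every sample path, however the stepsizes are chosen.

\paragraph{Example 3 (A Hidden Minimizer).}
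For $\rho>0$ define
\begin{align*}
 \phi(\yy):=\begin{cases}\rho^2-\frac12\norm{\yy}^2 & \text{if }\norm{\yy}\leq\rho\,,\\[2pt] \frac12\max\{0,2\rho-\norm{\yy}\}^2 & \text{otherwise,}\end{cases}
 \qquad f_\pm(\xx):=f_0(\xx)-\mu\,\phi(\xx\mp\rho\ee_1)\,.
\end{align*}
The function $\phi$ is continuously differentiable. Its Hessian is $-I$ for $\norm{\yy}<\rho$, has eigenvalues $1$ and $1-2\rho/\norm{\yy}$ for $\rho<\norm{\yy}<2\rho$, and vanishes further out. So $\nabla\phi$ is $1$-Lipschitz, and $f_\pm$ are $\mu$-strongly convex with $3\mu$-Lipschitz gradient. Their minimizers are $\pm\frac\rho3\ee_1$. On $\{\norm{\xx}\geq3\rho\}$ the values and gradients of $f_+$, $f_-$ and $f_0$ agree, so a trajectory in this set cannot distinguish them.

\paragraph{Example 4 (Rare Jumps).}
For a schedule, define
\begin{align}
 S_t:=\sum_{i=t}^{T-1}\gamma_i\,,\qquad Q_t:=\sum_{i=t}^{T-1}\frac{\gamma_i^2}{S_i}\ \leq\ S_t\,. \label{eq:SQ}
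\end{align}
Let $H_\delta$ be the Huber function, equal to $\frac{x^2}{2\delta}$ for $|x|\leq\delta$ and to $|x|-\frac\delta2$ otherwise. For $\mu\geq0$ take $f(x):=\frac\mu2x^2+\sigma H_\delta(x)$ with $\delta:=\sigma\gamma_{T-1}$, and $x_0:=0$. Fix $t_0<T$. If $t_0\leq t<T$ and $x_t=0$, the oracle returns $\pm4\sigma S_t/\gamma_t$ with probability $p_t/2$ each, where $p_t:=\gamma_t^2/(16S_t^2)$, and returns $0$ otherwise. In all other cases it returns $f'(x_t)$.

The random answer has mean $0$ and second moment $\sigma^2$. Since $xH_\delta'(x)\leq2H_\delta(x)$, we also have $f'(x)^2\leq4\mu f(x)+\sigma^2$. Hence Assumptions~\ref{ass:1}--\ref{ass:3} hold.

\section{Convergence Analysis Part I---Reducing to Scalar Problems}

In this section the stepsizes are deterministic and lie in $(0,\frac1{2L}]$. Write $r_t:=\E\norm{\xx_t-\xx^\star}^2$ and $s_t:=\E f(\xx_t)-f^\star$.

\begin{lemma}[{\citealp[Lemma 1]{Stich}}]\label{lem:stich}
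Every instance satisfies $r_{t+1}\leq(1-\mu\gamma_t)r_t-\gamma_ts_t+\gamma_t^2\sigma^2$.
\end{lemma}
\noindent In particular, for $\mu>0$, a stage of $n$ steps with stepsize $\eta$ gives
\begin{align}
 r_{t+n}\leq e^{-\mu\eta n}\,r_t+\frac{\eta\sigma^2}{\mu}\,. \label{eq:stage}
\end{align}
The next two lemmas show that the sums in~\eqref{eq:SQ} govern the last iterate.

\begin{lemma}\label{lem:envelope}
If $t_0<T$ and $Q_{t_0}\leq\frac1{2L}$, then every instance satisfies $s_T\leq2r_{t_0}/S_{t_0}+4\sigma^2Q_{t_0}$.
\end{lemma}
\begin{proof}
Assume $f^\star=0$ and write $Q:=Q_{t_0}$. For $t_0\leq t<T$ and $z:=\gamma_t/S_t$ we have $S_{t+1}+Q\geq S_t(1-z+z^2)\geq\frac34S_t$. Hence, for any positive stepsizes,
\begin{align}
 \sum_{t=t_0}^{T-1}\frac{\gamma_t^2}{S_{t+1}+Q}\leq\frac43Q\,. \label{eq:shift}
\end{align}
Let $\lambda_t:=S_t+Q$ and $\Phi_t:=\min_\yy\{f(\yy)+\frac1{2\lambda_t}\norm{\xx_t-\yy}^2\}\leq f(\xx_t)$. The minimizer $\yy_t$ is $\cF_t$-measurable. With $D_t:=\norm{\xx_t-\yy_t}^2$, convexity gives
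\begin{align*}
 \lin{\nabla f(\xx_t),\xx_t-\yy_t}\geq f(\xx_t)-f(\yy_t)=f(\xx_t)-\Phi_t+\frac{D_t}{2\lambda_t}\,.
\end{align*}
We insert $\yy_t$ in the definition of $\Phi_{t+1}$ and use $\lambda_{t+1}=\lambda_t-\gamma_t$:
\begin{align*}
 \E[\Phi_{t+1}\mid\cF_t]
 &\leq f(\yy_t)+\frac{(1-\gamma_t/\lambda_t)D_t-2\gamma_t(f(\xx_t)-\Phi_t)+\gamma_t^2(2Lf(\xx_t)+\sigma^2)}{2\lambda_{t+1}}\\
 &=\Phi_t-\frac{\gamma_t(1-L\gamma_t)}{\lambda_{t+1}}(f(\xx_t)-\Phi_t)+\frac{\gamma_t^2}{2\lambda_{t+1}}(2L\Phi_t+\sigma^2)\,.
\end{align*}
The middle term is non-positive. Unrolling with~\eqref{eq:shift}, and choosing $\yy=\xx^\star$ in $\Phi_{t_0}$, yields
\begin{align*}
 \E\Phi_T\leq e^{4LQ/3}\Bigl(\frac{r_{t_0}}{2S_{t_0}}+\frac23\sigma^2Q\Bigr)\leq\frac{r_{t_0}}{S_{t_0}}+\frac43\sigma^2Q\,.
\end{align*}
Finally, $\norm{\nabla f(\xx_T)}^2\leq2Lf(\xx_T)+\sigma^2$ by Assumptions~\ref{ass:1}--\ref{ass:2} and Jensen's inequality. Bounding $f$ below by its tangent at $\xx_T$, we get $\Phi_T\geq f(\xx_T)-\frac Q2\norm{\nabla f(\xx_T)}^2\geq\frac12f(\xx_T)-\frac12\sigma^2Q$. So $s_T\leq2\,\E\Phi_T+\sigma^2Q$, which gives the claim.
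\end{proof}

\begin{lemma}\label{lem:jump}
If $\mu S_{t_0}\leq\frac12$, the instance of Example 4 has $s_T\geq\sigma^2Q_{t_0}/64$.
\end{lemma}
\begin{proof}
Suppose the iterate jumps at time $t$, by symmetry to $4\sigma S_t$. On $[0,4\sigma S_t]$ we have $0\leq f'\leq4\sigma\mu S_t+\sigma\leq3\sigma$. So all later iterates stay in $[\sigma S_t,4\sigma S_t]$. As $\sigma S_t\geq\delta$, this gives $f(x_T)\geq\frac12\sigma^2S_t$.

Let $V_t:=\E[f(x_T)\mid x_t=0]$. We show $V_t\geq\sigma^2Q_t/64$ by backward induction from $V_T=Q_T=0$. Using $Q_{t+1}\leq S_t$,
\begin{align*}
 \frac{V_t}{\sigma^2}\geq\frac{p_tS_t}{2}+(1-p_t)\frac{Q_{t+1}}{64}\geq\frac{p_tS_t}{4}+\frac{Q_{t+1}}{64}=\frac{Q_t}{64}\,.
\end{align*}
Since $x_{t_0}=0$, we have $s_T=V_{t_0}$.
\end{proof}

\section{Convergence Analysis Part II---Counting Stepsizes}

Two scalar problems remain. A schedule must reduce the initial distance, and for the last iterate it must end with a cooldown in which $Q$ is small relative to $S$. We solve both under the constraint of $k$ values. The four lemmas below are proved in Appendix~\ref{app}. We use freely that $\ell_k$ is non-decreasing, and that $1\leq\ell_{k+1}(x)\leq\ell_k(x)$ and $\ell_1(x)^2\leq x$ for $x\geq1$.

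\paragraph{Reducing the Initial Distance.} The first lemma makes Example 1 precise, with constants that do not depend on $k$.

\begin{lemma}\label{lem:descent}
Let $\mu>0$, $n,k\geq1$, and let $X\geq1$ satisfy $X\geq\min\{\mu^2R^2n/\sigma^2,\,e^{\mu n/L}\}$. There are $n$ non-increasing stepsizes in $(0,\frac1{2L}]$, with at most $k$ values and depending only on $n,k,X,\mu,L$, such that the last one equals $\eta:=\min\{\frac1{2L},\frac{32\ell_k(X)}{\mu n}\}$ and every instance satisfies
\begin{align*}
 r_n\leq R^2\exp\Bigl[-\frac{\mu n}{4L}\Bigr]+\frac{2\eta\sigma^2}{\mu}\,.
\end{align*}
\end{lemma}

For the converse, note that a step of size $h$ in~\eqref{eq:u} cannot push $u$ below $h$. The range between two consecutive stepsize values must therefore be crossed with the smaller ones, which takes time.

\begin{lemma}\label{lem:descentlow}
Let $N\geq1$ and $0<h_t\leq T/6$, let $u_t$ follow~\eqref{eq:u}, and put $u_{\min}:=\min_{0\leq t\leq T}u_t$. Then $u_{\min}\geq\frac12$ and $u_{t+1}\geq e^{-6h_t/T}u_t$. Moreover:
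\begin{enumerate}
\item[(a)] If $0<v\leq v'\leq N$ and no $h_t$ lies in $(v,v')$, then $u_{\min}\geq v'e^{-6v}$.
\item[(b)] If $v\geq u_{\min}$ and fewer than $j$ distinct values of $h_t$ exceed $v$, then $\ell_j(N)\leq16v$.
\item[(c)] If $h_t$ takes at most $k$ values, then $u_{\min}\geq\ell_k(N)/16$.
\end{enumerate}
\end{lemma}

\paragraph{Cooling Down.} A constant stepsize $\gamma$ has $Q_0\approx\gamma\ln T$. Here too, each further value adds one iteration of the logarithm.

\begin{lemma}\label{lem:cool}
Let $1\leq n\leq T$, $k\geq1$ and $\gamma>0$. The last $n$ stepsizes can be chosen positive and non-increasing, with at most $k$ values and starting at $\gamma$, so that $S_{T-n}\geq\gamma n/2$ and $Q_{T-n}\leq32\gamma\,\ell_k(n)$.
\end{lemma}

\begin{lemma}\label{lem:coollow}
Consider positive stepsizes and $t_0<T$. Write $S:=S_{t_0}$ and $Q:=Q_{t_0}$, and let $0<\theta\leq S/T$.
\begin{enumerate}
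\item[(a)] If $\theta'\geq\theta$ and no stepsize lies in $(\theta,\theta')$, then $\theta'\ln\frac{S+Q}{\theta T+Q}\leq\frac43Q$.
\item[(b)] If fewer than $j$ distinct stepsizes are smaller than $\theta$, then $\ell_j(T)\leq5Q/\theta$.
\end{enumerate}
\end{lemma}

\paragraph{Rates with $k$ Stepsizes.} We now prove the three rows of the table in Section~\ref{sec:contribution}.

\begin{theorem}[Averaging and arbitrary outputs]\label{thm:avg}
Let $\mu>0$ and $k\geq1$.
\begin{enumerate}
\item[(i)] Let $\bar\xx$ be the mean of $\xx_{\lfloor T/2\rfloor},\dots,\xx_{T-1}$. There is a non-increasing $k$-schedule such that every instance satisfies
\begin{align*}
 \E f(\bar\xx)-f^\star+\mu\,\E\norm{\xx_T-\xx^\star}^2\leq3LR^2\exp\Bigl[-\frac{\mu T}{12L}\Bigr]+390\,\frac{\sigma^2\ell_k(N)}{\mu T}\,.
\end{align*}
The same holds with $e^{\mu T/L}$ in place of $N$, for a schedule that does not depend on $R$ and $\sigma$.
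\item[(ii)] If $L\geq3\mu$ and $N\geq1$, then for every $k$-stepsize method there is an instance in $\R^2$, with $f$ $\mu$-strongly convex and $\nabla f$ $3\mu$-Lipschitz, on which
\begin{align*}
 \E f(\hat\xx)-f^\star\geq\frac\mu2\,\E\norm{\hat\xx-\xx^\star}^2\geq2^{-14}\,\frac{\sigma^2\ell_k(N)}{\mu T}\,.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:descent} with $n=\lfloor T/2\rfloor\geq T/3$ and $X=\max\{1,N\}$, or $X=e^{\mu T/L}$ for the second claim. Keep the stepsize $\eta$ for the remaining $T-n\geq n$ steps, and put $B:=R^2e^{-\mu n/(4L)}$. Sum Lemma~\ref{lem:stich} over these steps. By convexity and $\frac1{\eta n}\leq2L$,
\begin{align*}
 \E f(\bar\xx)-f^\star\leq\frac{r_n}{\eta n}+\eta\sigma^2\leq2LB+\frac{2\sigma^2}{\mu n}+\eta\sigma^2\,.
\end{align*}
By~\eqref{eq:stage}, $\mu r_T\leq\mu r_n+\eta\sigma^2\leq LB+3\eta\sigma^2$. The sum of the two bounds is at most $3LB+130\,\sigma^2\ell_k(X)/(\mu n)$.

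(ii) Define $\rho$ by $(3\rho)^2=\frac{\sigma^2\ell_k(N)}{64\mu^2T}$. As $\ell_k(N)\leq N$, we have $3\rho\leq R/8$. So $f_0$, $f_+$ and $f_-$ from Examples 2 and 3, with oracle~\eqref{eq:oracle} and $\xx_0=\frac R2\ee_1$, are instances. Run the method on all three with the same signs and the same internal randomness. By Lemma~\ref{lem:descentlow}(c), every path of the run on $f_0$ has $\norm{\xx_t}\geq3\rho$ for all $t\leq T$. By induction on $t$, the three runs make the same observations and have the same iterates, so they return the same $\hat\xx$. Now
\begin{align*}
 \norm{\hat\xx-\tfrac\rho3\ee_1}^2+\norm{\hat\xx+\tfrac\rho3\ee_1}^2\geq\frac{2\rho^2}{9}\,.
\end{align*}
Hence one of $f_\pm$ has $\E\norm{\hat\xx-\xx^\star}^2\geq\frac{\rho^2}9=\frac{\sigma^2\ell_k(N)}{5184\,\mu^2T}$. Strong convexity gives the claim.
\end{proof}

Part (ii) also holds for i.i.d.\ additive noise, in dimension $T^2+1$ and with half the constant. Let the noise be uniform on $\{\pm\sigma\ee_i:2\leq i\leq T^2+1\}$. With probability at least $\frac12$ no coordinate is drawn twice. On this event each noise vector is orthogonal to the current iterate of the run on $f_0$, so~\eqref{eq:u} holds and the same proof applies.

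\begin{theorem}[Last iterate, $\mu=0$]\label{thm:convex}
Let $\mu=0$ and $k\geq1$.
\begin{enumerate}
\item[(i)] There is a non-increasing $k$-schedule such that every instance satisfies
\begin{align*}
 \E f(\xx_T)-f^\star\leq256\,\frac{LR^2\ell_k(T)}{T}+46\,\sigma R\sqrt{\frac{\ell_k(T)}{T}}\,.
\end{align*}
\item[(ii)] For every $k$-schedule there is an instance in $\R$ with $\E f(\xx_T)-f^\star\geq\frac1{51}\,\sigma R\sqrt{\ell_k(T)/T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\ell:=\ell_k(T)\leq T$.

(i) Use Lemma~\ref{lem:cool} with $n=T$ and $\gamma=\min\{\frac1{64L\ell},\frac{R}{\sigma\sqrt{32\ell T}}\}$. Then $Q_0\leq\frac1{2L}$, and Lemma~\ref{lem:envelope} gives $s_T\leq\frac{4R^2}{\gamma T}+128\sigma^2\gamma\ell$. Inserting $\gamma$ proves the bound.

(ii) Take $f=G\,H_{R/2}$ with $G:=\min\{\sigma,\frac R{2S_0}\}$, exact gradients and $x_0=R$. Then $x_T\geq R/2$, so $s_T\geq GR/4$. If $G=\sigma$, we are done. Otherwise $s_T\geq\frac{R^2}{8S_0}$. Some stepsize is at least the mean $S_0/T$, so Lemma~\ref{lem:coollow}(b) with $\theta=S_0/T$ gives $Q_0\geq\frac{S_0\ell}{5T}$. By Lemma~\ref{lem:jump}, a second instance has $s_T\geq\frac{\sigma^2S_0\ell}{320T}$. The larger of the two bounds is at least their geometric mean $\sigma R\sqrt{\ell/(2560T)}$.
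\end{proof}

For $\mu>0$ the last iterate needs both phases. They can share one stepsize, but then their two losses multiply. This is why the parity of $k$ matters.

\begin{theorem}[Last iterate, $\mu>0$]\label{thm:last}
Let $\mu>0$ and $k\geq1$.
\begin{enumerate}
\item[(i)] Let $\Lambda:=\Lambda_k(\max\{N,T\})$. If $\mu T\geq2^{13}L\Lambda$, there is a non-increasing $k$-schedule such that every instance satisfies
\begin{align*}
 \E f(\xx_T)-f^\star\leq8\mu R^2\exp\Bigl[-\frac{\mu T}{12L}\Bigr]+2^{14}\,\frac{\sigma^2\Lambda}{\mu T}\,.
\end{align*}
\item[(ii)] If $L\geq3\mu$ and $N\geq1$, then for every $k$-schedule the supremum $\mathcal E$ of $\E f(\xx_T)-f^\star$ over instances of dimension at most two satisfies
\begin{align*}
 \mathcal E\geq2^{-13}\,\frac{\sigma^2\Lambda_k(\min\{N,T\})}{\mu T}\,.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $j:=\lceil k/2\rceil$.

(i) Put $X:=\max\{N,T\}$, $\ell:=\ell_j(X)$ and $n:=\lfloor T/2\rfloor$. For the first $n$ steps use Lemma~\ref{lem:descent} with $j$ values. By the condition on $T$, the last of them is $\eta=\frac{32\ell}{\mu n}\in[\frac1{\mu T},\frac{96\ell}{\mu T}]$. For the other $T-n$ steps use Lemma~\ref{lem:cool} with $j$ values, starting at $\gamma=\frac1{\mu T}$ if $k$ is even and at $\gamma=\eta$ if $k$ is odd. In both cases this is a non-increasing $k$-schedule with
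\begin{align*}
 S_n\geq\frac1{4\mu}\,,\qquad Q_n\leq32\gamma\ell\leq\frac{3072\,\Lambda}{\mu T}\leq\frac1{2L}\,.
\end{align*}
Lemma~\ref{lem:envelope} gives $s_T\leq8\mu r_n+4\sigma^2Q_n\leq8\mu R^2e^{-\mu n/(4L)}+16\eta\sigma^2+4\sigma^2Q_n$. The last two terms add up to at most $13824\,\sigma^2\Lambda/(\mu T)$.

(ii) Let $M:=\min\{N,T\}$, $K:=64\mu T\mathcal E/\sigma^2$ and $h_t:=\mu T\gamma_t$. We must show $\Lambda_k(M)\leq128K$. Since $\Lambda_k(M)\leq N$, we may assume $N\geq32K$.

\emph{Constraints from the two instances.} Example 2 has $s_T=\frac{\sigma^2u_T}{4\mu T}$. With Lemma~\ref{lem:descentlow} this gives $\frac12\leq u_{\min}\leq K/16$, so
\begin{align}
 K\geq8\qquad\text{and}\qquad u_{\min}\leq K\,. \label{eq:K1}
\end{align}
If $\mu S_0\leq\frac12$, then $u_{\min}\geq Ne^{-6\mu S_0}\geq32e^{-3}K>K$, a contradiction. Let $t_0\geq1$ be the first time with $\mu S_{t_0}\leq\frac12$, and write $S:=S_{t_0}$, $Q:=Q_{t_0}$. Since $\mu\gamma_{t_0-1}\leq\frac16$, and by Lemma~\ref{lem:jump},
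\begin{align}
 \mu S\geq\tfrac13\qquad\text{and}\qquad\mu TQ\leq K\,. \label{eq:K2}
\end{align}

\emph{Even $k$.} For any $k$, some value $h_*$ of $h_t$ lies in $(\frac13,8K)$. Otherwise Lemma~\ref{lem:descentlow}(a) gives $u_{\min}\geq8e^{-2}K>K$. At most $2j-1$ other values exist, so fewer than $j$ of them exceed $8K$, or fewer than $j$ are below $\frac13$. In the first case Lemma~\ref{lem:descentlow}(b) gives $\ell_j(N)\leq128K$. In the second, Lemma~\ref{lem:coollow}(b) with $\theta=\frac1{3\mu T}$ gives $\ell_j(T)\leq15K$. Thus $\ell_j(M)\leq128K$, which is the claim for $k=2j$.

\emph{Odd $k$.} Let $k=2j-1$ and $A:=\ell_{j-1}(M)^{1/2}$, so that $A^2\leq M$. For $x\geq1$ we have $\ln x\leq\frac8e x^{1/8}$, and so $\ell_1(x)^2\leq9x^{1/4}$. If $K>\sqrt A$, this gives $\ell_j(M)^2\leq9K$. So assume $K\leq\sqrt A$. Then~\eqref{eq:K1} gives $A\geq64$ and $8K\leq A$.

At least $j-1$ values of $h_t$ exceed $A$. Otherwise Lemma~\ref{lem:descentlow}(b) would give $A^2\leq16A$. At least $j-1$ values are below $1/A$. Otherwise Lemma~\ref{lem:coollow}(b) with $\theta=\frac1{\mu TA}$ would give $A^2\leq5KA$. Hence $h_*$ is the only value in $[1/A,A]$, and there is a gap on each side of it.

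For the gap $(h_*,A)$, Lemma~\ref{lem:descentlow}(a) gives $\sqrt A\geq K\geq Ae^{-6h_*}$, that is, $h_*\geq\frac1{12}\ln A$. For the gap $(1/A,h_*)$, we use Lemma~\ref{lem:coollow}(a) with $\theta=\frac1{\mu TA}$ and $\theta'=\frac{h_*}{\mu T}$. By~\eqref{eq:K2} we have $\mu Q\leq K/T\leq1/A$, and
\begin{align*}
 \frac43K\geq h_*\ln\frac{\mu S+\mu Q}{1/A+\mu Q}\geq h_*\ln\frac A6\geq\frac{(\ln A)^2}{24}=\frac{\ell_j(M)^2}{96}\,.
\end{align*}
So $\Lambda_k(M)\leq128K$.
\end{proof}

To obtain the table, fix $\mu,L,\sigma,R$ and let $T$ be large. If $\mu>0$, then $\sqrt T\leq N\leq T^2$. By induction, $\ell_j(x^2)\leq2\ell_j(x)$ for $j\geq1$, so $\ell_j(N)$ and $\ell_j(T)$ are within a factor two of each other. Because $1\leq\ell_j\leq\ell_1$, a single threshold on $T$ makes the noise terms dominant and the condition of Theorem~\ref{thm:last}(i) true for all $k$. The last column follows because $\ell_j(T)=1$ for $j\geq\log^*T$, while $\ell_j(T)\leq C$ implies $j\geq\log^*T-\log^*C$.

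\section{Discussion}

The optimal noise term of SGD needs very few changes of the stepsize, but no fixed number is enough for all horizons. The logarithm caused by the initial distance and the logarithm of the last iterate obey the same trade-off. The appendix shows why: after reversing time and inverting the stepsizes, both reduce to one elementary lemma.

Knowledge of $T$ is essential for these savings. Suppose one infinite sequence of stepsizes in $(0,\frac1{2L}]$ achieves $r_T\leq\frac{C\sigma^2}{\mu^2T}$ on Example 2 for all large $T$. Lemma~\ref{lem:descentlow}(a), with $v=1$ and $v'=5e^6C$, shows that for every large $T$ one of its first $T$ stepsizes lies in $(\frac1{\mu T},\frac{5e^6C}{\mu T})$. Letting $T$ grow geometrically shows that its first $T$ stepsizes take $\Omega(\log T)$ values.

We have not optimized the constants. Our lower bounds concern the noise term, and we do not claim that the factor $\ell_k(T)$ in front of $LR^2/T$ in Theorem~\ref{thm:convex} is necessary. The last-iterate lower bounds are for predetermined schedules, and they use the sharp kinks and rare large gradients that Assumption~\ref{ass:2} allows. We leave open whether adaptive stepsizes can lower the count $2\log^*T$. Theorem~\ref{thm:avg}(ii) shows that they cannot lower it below $\log^*T-\cO(1)$.

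\appendix

\section{Technical Lemmas}\label{app}

\subsection{Iterated Logarithms}

Part (a) of the next lemma produces both schedules, and part (b) gives both lower bounds.

\begin{lemma}\label{lem:ladder}
Let $k\geq1$.
\begin{enumerate}
\item[(a)] For every $X\geq1$ there are $1\leq m\leq k$ and $X=v_0\geq v_1\geq\dots\geq v_m=\ell_k(X)$ with $v_1\geq\ln X$ and
\begin{align}
 \sum_{i=1}^m\frac{1+\ln v_{i-1}}{v_i}\leq8\,. \label{eq:ladder}
\end{align}
\item[(b)] If $c\geq1$ and positive numbers $v_0,\dots,v_k$ satisfy $v_{i-1}\leq2v_ie^{cv_i}$ for $1\leq i\leq k$, then $\ell_k(v_0)\leq2cv_k+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $m:=\min\{k,\log^*X\}$ and $a_i:=\ell_i(X)$, so that $a_m=\ell_k(X)$. Put $v_0:=X$, $v_i:=a_i^2$ for $0<i<m$, and $v_m:=a_m$. This sequence is non-increasing because $a_1^2\leq X$, and $v_1\geq a_1\geq\ln X$. Since $v_{i-1}\leq a_{i-1}^2$, we have $1+\ln v_{i-1}\leq3a_i$. For $0<i<m$ we have $a_i>1$, and therefore $a_{i-1}=e^{a_i}\geq ea_i$. The sum is thus at most
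\begin{align*}
 3+3\sum_{0<i<m}\frac1{a_i}\leq3+\frac3{1-1/e}<8\,.
\end{align*}

(b) Let $z_i:=2cv_i+2$. With $y=cv_i$ we have $z_{i-1}\leq4ye^y+2\leq6e^{2y}\leq e^{z_i}$. As $z_i\geq1$, this gives $\ell_1(z_{i-1})\leq z_i$. Hence $\ell_k(v_0)\leq\ell_k(z_0)\leq z_k$.
\end{proof}

\subsection{Reducing the Initial Distance}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Take $v_0,\dots,v_m$ from Lemma~\ref{lem:ladder}(a) and set $\eta_i:=\min\{\frac1{2L},\frac{32v_i}{\mu n}\}$, so that $\eta_m=\eta$. Let $i_0$ be the first index $i\geq1$ with $\frac{32v_i}{\mu n}\leq\frac1{2L}$, or $i_0:=m+1$ if there is none. For $i_0\leq i\leq m$ let
\begin{align*}
 n_i:=\Bigl\lceil\frac{1+\ln v_{i-1}}{\mu\eta_i}\Bigr\rceil\leq\frac n{16}\cdot\frac{1+\ln v_{i-1}}{v_i}\,.
\end{align*}
The inequality holds because $\mu\eta_i\leq1$, so rounding up at most doubles the value. By~\eqref{eq:ladder}, $\sum_in_i\leq n/2$. The schedule opens with $n-\sum_in_i\geq n/2$ steps of size $\eta_1$. It continues, for $i=i_0,\dots,m$, with stage $i$, which consists of $n_i$ steps of size $\eta_i$. The schedule is non-increasing, has at most $k$ values and ends with $\eta$.

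Put $B:=R^2e^{-\mu n/(4L)}$ and $U:=\frac{32\sigma^2}{\mu^2n}$, and let $r$ be the expected squared distance after the opening steps. We bound it by~\eqref{eq:stage}.
\begin{itemize}
\item If $i_0\geq2$, then $\eta_1=\eta_{i_0-1}=\frac1{2L}$, so $r\leq B+\eta_{i_0-1}\sigma^2/\mu\leq B+Uv_{i_0-1}$. For $i_0=m+1$, the first of these inequalities proves the lemma.
\item If $i_0=1$, then $\ln X\leq v_1<\mu n/L$. The hypothesis on $X$ then gives $R^2\leq Uv_0$, so $r\leq R^2+Uv_1\leq2Uv_0$.
\end{itemize}
In both cases $r\leq B+2Uv_{i_0-1}$. If stage $i$ starts from at most $B+2Uv_{i-1}$, then by~\eqref{eq:stage} and $e^{-\mu\eta_in_i}\leq\frac1{ev_{i-1}}$ it ends with at most
\begin{align*}
 B+\frac{2U}{e}+Uv_i\leq B+2Uv_i\,.
\end{align*}
By induction, $r_n\leq B+2Uv_m=B+2\eta\sigma^2/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descentlow}]
With $\alpha:=2h_t/T\in(0,\frac13]$, recursion~\eqref{eq:u} reads $u_{t+1}=(1-\alpha)^2u_t+\alpha^2T$. By Cauchy--Schwarz,
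\begin{align*}
 1=\bigl((1-\alpha)+\alpha\bigr)^2\leq u_{t+1}\Bigl(\frac1{u_t}+\frac1T\Bigr)\,.
\end{align*}
So $1/u_t\leq1/N+t/T\leq2$ for $t\leq T$. Next, $-2\ln(1-\alpha)\leq\frac{2\alpha}{1-\alpha}\leq3\alpha$ gives $u_{t+1}\geq e^{-6h_t/T}u_t$. Finally, $u_{t+1}$ is a convex combination of $u_t$ and $\frac{\alpha T}{2-\alpha}\geq h_t$, with weight $(1-\alpha)^2$ on $u_t$. Therefore
\begin{align}
 u_{t+1}<u_t\quad\Longrightarrow\quad h_t\leq u_{t+1}\,. \label{eq:floor}
\end{align}

(a) Let $w_t:=\min\{u_t,v'\}$, so that $w_0=v'$. If $w_{t+1}<w_t$, then $u_{t+1}<u_t$ and $u_{t+1}<v'$. By~\eqref{eq:floor}, $h_t<v'$, and hence $h_t\leq v$. In this case $w_{t+1}=u_{t+1}\geq e^{-6v/T}w_t$. Thus $u_t\geq w_t\geq v'e^{-6v}$ for all $t\leq T$.

(b) If $v\geq N$, the claim follows from $\ell_j(N)\leq N$. Otherwise cut $[v,N]$ at the values of $h_t$ in its interior. Repeating points if necessary, we obtain $N=v_0\geq\dots\geq v_j=v$ such that no $h_t$ lies in any $(v_i,v_{i-1})$. By (a), $v_{i-1}e^{-6v_i}\leq u_{\min}\leq v_i$. Lemma~\ref{lem:ladder}(b) gives $\ell_j(N)\leq12v+2\leq16v$, since $v\geq\frac12$.

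(c) The claim is clear if $u_{\min}=N$. Otherwise, by~\eqref{eq:floor}, the step that first reaches $u_{\min}$ has $h_t\leq u_{\min}$. So fewer than $k$ values exceed $u_{\min}$, and (b) applies with $v=u_{\min}$.
\end{proof}

\subsection{Cooling Down}

\begin{proof}[Proof of Lemma~\ref{lem:cool}]
Take $v_0,\dots,v_m$ from Lemma~\ref{lem:ladder}(a) with $X=n$. We run the stages in the order $i=m,m-1,\dots,1$. Stage $i$ has stepsize $\eta_i:=\gamma v_m/v_i$. For $i<m$ its length is $n_i:=\lfloor\frac n{16v_i}\rfloor$, which may be zero. By~\eqref{eq:ladder} these lengths add up to at most $n/2$. Stage $m$ receives the other $n_m\geq n/2$ steps, so $S_{T-n}\geq\gamma n/2$.

Let $\Sigma_i$ be the sum of the stepsizes after stage $i$. This stage contributes
\begin{align*}
 q_i:=\sum_{b=1}^{n_i}\frac{\eta_i^2}{b\,\eta_i+\Sigma_i}
\end{align*}
to $Q_{T-n}$. There are two cases.
\begin{itemize}
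\item If $n<16v_{i-1}$, which includes $i=1$, then $q_i\leq\eta_i(1+\ln n)\leq\eta_i(1+\ln16+\ln v_{i-1})$.
\item Otherwise $n_{i-1}\geq\frac n{32v_{i-1}}$ and $\Sigma_i\geq n_{i-1}\eta_{i-1}$. Comparing the sum with an integral gives
\begin{align*}
 q_i\leq\eta_i\ln\Bigl(1+\frac{n\eta_i}{\Sigma_i}\Bigr)\leq\eta_i\ln\bigl(1+32v_{i-1}^2\bigr)\leq\eta_i(\ln33+2\ln v_{i-1})\,.
\end{align*}
\end{itemize}
In both cases $q_i\leq4\eta_i(1+\ln v_{i-1})$. Summing with~\eqref{eq:ladder} gives $Q_{T-n}\leq32\gamma v_m=32\gamma\,\ell_k(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coollow}]
(a) The intervals $(S_{t+1},S_t]$, for $t_0\leq t<T$, have lengths $\gamma_t$ and partition $(0,S]$. Those with $\gamma_t\leq\theta$ have total length at most $\theta T$. Let $J$ be the union of the others, all of which have $\gamma_t\geq\theta'$. Since $s\mapsto\frac1{s+Q}$ is decreasing,
\begin{align*}
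 \theta'\int_{\theta T}^{S}\frac{ds}{s+Q}\leq\theta'\int_J\frac{ds}{s+Q}\leq\sum_{t=t_0}^{T-1}\frac{\gamma_t^2}{S_{t+1}+Q}\leq\frac43Q\,,
\end{align*}
where the last step is~\eqref{eq:shift}.

(b) By Cauchy--Schwarz, $Q\geq\frac1S\sum_{t=t_0}^{T-1}\gamma_t^2\geq S/T\geq\theta$. If $Q/T\geq\theta$, the claim follows from $\ell_j(T)\leq T$. Otherwise cut $[Q/T,\theta]$ at the stepsizes in its interior. Repeating points if necessary, we obtain $Q/T=\theta_0\leq\dots\leq\theta_j=\theta$ such that no stepsize lies in any $(\theta_{i-1},\theta_i)$. We have $S+Q\geq\theta_iT$ and $\theta_{i-1}T+Q\leq2\theta_{i-1}T$, so (a) gives
\begin{align*}
 \theta_i\ln\frac{\theta_i}{2\theta_{i-1}}\leq\frac43Q\,.
\end{align*}
For $v_i:=Q/\theta_i$ this says $v_{i-1}\leq2v_ie^{4v_i/3}$, and $v_0=T$. Lemma~\ref{lem:ladder}(b) yields $\ell_j(T)\leq\frac83Q/\theta+2\leq5Q/\theta$.
\end{proof}

\end{document}
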